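# The Lipschitz Constant of Interpolating ReLU Networks under Lazy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of robustness says that many parameters are necessary to interpolate noisy labels with a bounded Lipschitz constant. We determine whether they are sufficient for bias-free ReLU networks under lazy training. For $n\le\mathrm{poly}(d)$ uniform points on the unit sphere of $\mathbb R^d$ with random labels, we find the Lipschitz constant of the infinitely wide trained network up to constant factors, uniformly in the number $L$ of hidden layers. For fixed $L\ge2$ and $n\ge d$, it oscillates between $d^{1/4}$ and $d^{1/2}$ as $n$ grows. The best choice of $L\ge2$ lowers this range to between $d^{1/6}$ and $d^{1/3}$. As $n,d\to\infty$, the constant stays bounded only with one hidden layer and $n$ of order $d^3,d^5,\dots$. The lower bound extends to arbitrary target functions, isoperimetric inputs and all sufficiently large finite widths. For $L\ge2$, a polynomial lower bound holds with no restriction on the sample size.

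## 1 Introduction

Over-parameterization is a prominent explanation of how a model can fit noisy data and still resist small input perturbations. The law of robustness (Bubeck et al., 2021; Bubeck & Sellke, 2021) makes one direction precise. A model with $p$ polynomially bounded parameters that fits $n$ isoperimetric points in dimension $d$ below the noise level has Lipschitz constant $\widetilde\Omega(\sqrt{nd/p})$. Once $p\gtrsim nd$, interpolants with Lipschitz constant $O(1)$ can be built by hand.

Much less is known about the interpolants that training produces. Even in the neural tangent kernel (NTK) regime, the sharp results that we know of concern an average gradient and one hidden layer. They require either $n\lesssim d$ (Dohmatob, 2021) or a smooth even activation (Bombari et al., 2023). This leaves two questions open: *does a sufficiently wide trained ReLU network attain the bounded Lipschitz constant that the law allows?* and *does depth help or hurt?*

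We answer both under lazy training, by computing the order of the global Lipschitz constant at every polynomial sample size and every depth. The first answer is negative, apart from one explicit family of shallow networks. Depth can help by a polynomial factor, and it hurts beyond an explicit threshold.

### 1.1 Contributions and technical challenges

- Theorem 1 shows that the Lipschitz constant has order $L+\sqrt{dV}$, for an explicit $V=V(n,d,L)$. There are no logarithmic factors, and the constants do not depend on $L$.
- Theorem 2 gives a polynomial lower bound at every sample size. Theorem 3 extends the lower bound of Theorem 1 to centered isoperimetric inputs. Corollary 1 transfers the lower bounds to finite networks.
- Theorem 4 identifies $V$ with the excess risk, up to a term of order $\log(n)/n$, and $\sqrt{dV}$ with the adversarial sensitivity at test points. It exhibits networks that overfit benignly although perturbations of length $d^{-1/4}$ change their predictions by a constant.

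**Technical challenges.** Risk estimates control averages over the input, whereas the Lipschitz constant is a supremum. A direct union bound over the sphere is too weak because the predictor has large variance near training points, where the ReLU kernel also has a cusp. We split the predictor into a polynomial and a sum of localized terms, and control the training points close to a given input through an $\ell_\infty$ bound on the dual coefficients. A second difficulty is that the kernel changes with depth. We show that its low-order nonconstant Taylor coefficients stay of order one, while its tail has mass of order $L$ and its cusp has slope of order $L^2$.

### 1.2 Related work

**Robustness of wide networks:** The closest works are Dohmatob (2021) and Bombari et al. (2023). The first proves a tight $\sqrt n$ lower bound on the root mean square gradient for infinitely wide two-layer models with $n\lesssim d$, and reports multiple descent of this quantity in experiments. We also use the mean square gradient for lower bounds. The second shows that two-layer NTK models with smooth even activations meet the law of robustness at a random test point.

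Hao & Zhang (2024) and Hou (2026) study the adversarial robustness of NTK predictors. Zhu et al. (2022) study the effect of depth through upper bounds on average sensitivity. Shmalo (2026) treats the law of robustness for two-layer networks with arbitrary weights.

At initialization, wide ReLU networks have Lipschitz constant of order $\sqrt{d\log(eL)}$ (Dirksen et al., 2026), and lazy networks can inherit the vulnerability of their initial function (Wang et al., 2022). We scale the initial function away, so our bounds concern what is learned.

**Kernel interpolation and deep kernels:** For a fixed kernel, multiple descent of the risk is well understood (Liang et al., 2020; Ghorbani et al., 2021; Xiao et al., 2022). Together with the Poincaré inequality, those results already indicate our lower bound at fixed depth and polynomial $n$. They do not give the upper bound, the dependence on depth, or Theorems 2 and 3.

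Our division of the kernel matrix into a low-rank part and a well-conditioned part follows that literature and Bartlett et al. (2020). Separating small and large coordinates on a net goes back to Friedman et al. (1989). The large-depth angle asymptotics that we rederive appear in Hayou et al. (2019) and Buchanan et al. (2021).

## 2 Problem Settings

### 2.1 Notation

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\ge3$. Gradients and Lipschitz constants refer to the geodesic distance $\angle$, which is within a factor $\pi/2$ of the Euclidean distance. Norms $\|f\|_2$ and integrals refer to the uniform probability measure. We write $\Pi_k$ for the projection onto spherical harmonics of degree $k$, a space of dimension $N_k$.

The symbols $c,C,\lesssim,\asymp$ involve constants that depend only on those of the parameters $\sigma,\Gamma,c_0$ below that are in force. They never depend on $n,d,L$. *With high probability* means with probability at least $1-C/\min(n,d)$.

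### 2.2 Network

The network has $L\ge1$ hidden layers of width $m$ and activation $\phi(t)=\max(t,0)$:
$$h_0=x,\qquad h_l=\sqrt{2/m}\,\phi(W_lh_{l-1}),\qquad f(x;W)=\varsigma\,W_{L+1}h_L .$$
All weights are initialized independently from $\mathcal N(0,1)$, and $\varsigma>0$ is a small output multiplier.

Put $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, so that $\kappa'(s)=\frac12+\frac1\pi\arcsin s$. Let $\rho_0(s)=s$ and $\rho_{l+1}=\kappa\circ\rho_l$. The NTK (Jacot et al., 2018) is $\Theta(\langle x,x'\rangle)$, where
$$\Theta(s)=\Theta_L(s)=\sum_{l=0}^L\rho_l(s)\prod_{j=l}^{L-1}\kappa'(\rho_j(s))=\sum_{j\ge0}b_js^j. \tag{1}$$
The Taylor coefficients of $\kappa$ are nonnegative. Hence $b_j\ge0$ and $\sum_jb_j=L+1$. We denote by $\mu_k$ the eigenvalue of this kernel on harmonics of degree $k$.

### 2.3 Optimization algorithm

All layers are trained by gradient flow on the squared loss, and $f_{\rm nn}$ denotes the limit. Its infinite-width counterpart is
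$$\hat f(x)=\sum_{i=1}^n\alpha_i\Theta(\langle x,x_i\rangle),\qquad \alpha=Qy,\qquad Q=K^{-1},\qquad K_{ij}=\Theta(\langle x_i,x_j\rangle).$$
The matrix $K$ is invertible whenever $x_i\ne\pm x_j$ for $i\neq j$. Indeed, the matrices $(\langle x_i,x_j\rangle^t)_{ij}$ are positive semidefinite and tend to $I$ as $t\to\infty$, and infinitely many $b_t$ are positive.

The two predictors are linked by Theorem 3.2 of Arora et al. (2019). For bounded labels, take $1/\varsigma=\mathrm{poly}(1/\epsilon,\log(n/\delta))$ and $m\ge\mathrm{poly}(1/\varsigma,L,1/\lambda_{\min}(K),n,\log(1/\delta))$. Then for each $x\in\mathbb S$, with probability at least $1-\delta$ over the initialization,
$$|f_{\rm nn}(x)-\hat f(x)|\le\epsilon. \tag{2}$$

## 3 Main Results on the Lipschitz Constant

### 3.1 Data generation process and assumptions

The pairs $(x_i,y_i)\in\mathbb S\times[-1,1]$ are independent and identically distributed.

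**Assumption 1 (Noise).** $\operatorname{Var}(y\mid x)\ge\sigma^2>0$ almost surely.

**Assumption 2 (Inputs).** $x$ is uniform on $\mathbb S$.

**Assumption 3 (Sample size).** $n\le d^\Gamma$ for a fixed integer $\Gamma\ge1$.

**Assumption 4 (Random labels).** $y$ is independent of $x$. Its mean is denoted by $\bar y$.

**Remark:** Assumption 4 covers the random signs of Bubeck et al. (2021), and also a constant label flipped with fixed probability. None of our lower bounds on the Lipschitz constant uses it.

Smooth interpolation is easy under Assumptions 2 and 3. With high probability, $|\langle x_i,x_j\rangle|\le1/8$ for all $i\ne j$. The function $\sum_i2y_i\phi(\langle x,x_i\rangle-\frac12)$ then interpolates, and it is $16$-Lipschitz because at most eight terms are active at any point.

### 3.2 Theoretical guarantees

Define the *active degrees* by $\mathcal S_1=\{1,2,4,6,\dots\}$ and $\mathcal S_L=\{1,2,3,\dots\}$ for $L\ge2$. Set
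$$V_k=\frac{nd^k}{(n+Ld^k)^2},\qquad V=\max_{k\in\mathcal S_L}V_k .$$

**Theorem 1.** *Under Assumptions 1–4, for every $L\ge1$, with high probability,*
$$\operatorname{Lip}(\hat f)\asymp L+\sqrt{dV}.$$
*The lower bound holds without Assumption 4.*

**Remark:** Write $n=d^\gamma$ and $L=d^\lambda$, and let $\Delta$ be the distance from $\gamma-\lambda$ to $\mathcal S_L$. Then $V\asymp d^{-\Delta}/L$, so
$$\operatorname{Lip}(\hat f)\asymp d^{\max\{\lambda,\ (1-\lambda-\Delta)/2\}} .$$
For $L\ge2$, the second exponent is nonincreasing in $\lambda$. An optimal depth therefore solves $3\lambda+\Delta=1$, which gives Table 1.

*Table 1: The exponent of $d$ in $\operatorname{Lip}(\hat f)$ for $n=d^\gamma$. Here $k\ge1$ is an integer.*

| Depth | Range of $\gamma$ | Exponent | Trend |
|---|---|---|---|
| fixed $L\ge2$ | $[0,1]$ | $\gamma/2$ | $0\nearrow1/2$ |
| | $[k,k+\frac12]$ | $(k+1-\gamma)/2$ | $1/2\searrow1/4$ |
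| | $[k+\frac12,k+1]$ | $(\gamma-k)/2$ | $1/4\nearrow1/2$ |
| best $L\ge2$ | $[0,\frac43]$ | $\gamma/4$ | $0\nearrow1/3$ |
| | $[k+\frac13,k+\frac23]$ | $(k+1-\gamma)/2$ | $1/3\searrow1/6$ |
| | $[k+\frac23,k+\frac43]$ | $(\gamma-k)/4$ | $1/6\nearrow1/3$ |

**When the law of robustness is attained:** We have $V_k=L^{-1}t/(1+t)^2$ with $t=n/(Ld^k)$. Hence
$$V\le\frac1{L}\quad\text{for all }L,\qquad dV\gtrsim\min\Big\{\frac n{L^2},\frac{\sqrt d}{L}\Big\}\quad\text{for }L\ge2. \tag{3}$$
The second bound also holds for $L=1$ when $n\lesssim d^2$. For $L\ge2$, the Lipschitz constant is therefore at least of order $\min\{n^{1/4},d^{1/6}\}$. For $L=1$, the odd degrees $3,5,\dots$ are missing, and the constant is bounded exactly when $n$ has the order of one of $1,d^3,d^5,\dots$.

### 3.3 Proof sketch of Theorem 1

The proof rests on four lemmas, proved in Appendix B. The first describes the kernel uniformly in depth.

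**Lemma 1.** *The following hold with absolute constants.*

*(a) $b_0\gtrsim L$ and $L+1-b_0\gtrsim L$.*

*(b) $\Theta'(1/2)\lesssim1$. In particular, $b_j\lesssim2^j$ for $j\ge1$.*

*(c) For $j\in\mathcal S_L$, we have $b_j\ge c_j>0$ with $c_j$ independent of $L$. For the other $j\geq1$, we have $b_j=0$. If $L\ge2$, then also $b_j\gtrsim L^{-3}j^{-3/2}$ for all $j\ge1$.*

*(d) The map $\theta\mapsto\Theta(\cos\theta)$ is $3L^2$-Lipschitz, and its right derivative at $0$ is $-L(L+1)/(2\pi)$.*

The next two lemmas give the two terms of the lower bound. Neither restricts $n$.

**Lemma 2.** *Under Assumption 1, if the input law has no atoms, then $\operatorname{Lip}(\hat f)\gtrsim L$ with probability at least $1-2e^{-cn}$.*

**Lemma 3.** *Under Assumptions 1 and 2, for each $k\ge1$, with high probability and with constants independent of $k$,*
$$\|\Pi_k\hat f\|_2^2\gtrsim nN_k\Big(\frac{\mu_k}{L+n\mu_k}\Big)^2 .$$

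For the upper bound, let $J=8\Gamma+8$, and let $P_k$ be the Gegenbauer polynomial of $\mathbb S$ normalized by $P_k(1)=1$. Write
$$\sum_{j\le J}b_js^j=\sum_{k\le J}a_kP_k(s),\qquad R(s)=\sum_{j>J}b_js^j .$$
Then $\hat f=a_0\sum_i\alpha_i+p+h$, where
$$p(x)=\sum_{k=1}^Ja_k\sum_i\alpha_iP_k(\langle x,x_i\rangle),\qquad h(x)=\sum_i\alpha_iR(\langle x,x_i\rangle).$$

**Lemma 4.** *Under Assumptions 2–4, with high probability:*

*(a) $L^2\|\alpha\|_\infty\lesssim L+\sqrt{dV}$ and $\|\alpha\|_\infty\lesssim\sqrt{\log(en)}/L$.*

*(b) $\|p\|_\infty\lesssim\sqrt{dV}+1/L$.*

*(c) $\operatorname{Lip}(h)\lesssim L^2\|\alpha\|_\infty$. Moreover, $|\nabla h(x)|\lesssim\|\alpha\|_\infty$ wherever $\max_i|\langle x,x_i\rangle|\le1/2$.*

*(d) $|\int\hat f-\bar y|\lesssim\sqrt{\log(en)/n}$.*

**Proof of Theorem 1.** The maximum defining $V$ is attained at some $k\le\Gamma+1$. For this $k$, Lemma 1(c) and fact (F1) of Appendix A give $N_k\asymp d^k$ and $\mu_k\gtrsim d^{-k}$. Since $\mu/(L+n\mu)$ increases with $\mu$, Lemma 3 gives
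$$\|\Pi_k\hat f\|_2^2\gtrsim V,\qquad \operatorname{Lip}(\hat f)^2\ge\|\nabla\hat f\|_2^2\ge(d-1)\|\Pi_k\hat f\|_2^2\gtrsim dV. \tag{4}$$
Lemma 2 supplies the term $L$.

Conversely, $\operatorname{Lip}(p)\le J\|p\|_\infty$ by (F2). Lemma 4(a)–(c) then gives $\operatorname{Lip}(\hat f)\le\operatorname{Lip}(p)+\operatorname{Lip}(h)\lesssim L+\sqrt{dV}$. ∎

## 4 Non-Robustness beyond the Basic Setting

The results of this section are proved in Appendix C.

### 4.1 Arbitrary sample sizes, general inputs and finite widths

More data cannot restore a bounded Lipschitz constant, even when $n$ is exponential in $d$.

**Theorem 2.** *Under Assumptions 1 and 2, for all $n$ and all $L\ge2$, with high probability,*
$$\operatorname{Lip}(\hat f)\gtrsim L+\min\Big\{\frac{\sqrt n}{L^4},\frac{d^{1/4}}{L^2}\Big\}\gtrsim\min\{n^{1/10},d^{1/12}\}.$$

**Remark:** At fixed depth, this is a floor of order $d^{1/4}$ for all $n\ge\sqrt d$. By Theorem 1, the floor is attained at $n=d^{k+1/2}$.

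Rotation invariance is not needed either. The concentration hypothesis below is that of Bubeck & Sellke (2021).

**Theorem 3.** *Let the input law on $\mathbb S$ have mean zero and no atoms. Suppose that every $1$-Lipschitz $g$ satisfies $\mathbb P(|g(x)-\mathbb Eg|\ge t)\le2e^{-dt^2/(2c_0)}$ for all $t>0$. Under Assumptions 1 and 3, for $n\ge C$ and every $L\ge1$, with probability at least $c$,*
$$\operatorname{Lip}(\hat f)\gtrsim L+\sqrt{dV}.$$

**Corollary 1.** *Fix $n,d,L$, a data distribution whose input law has no atoms, and $\delta>0$. There are $\varsigma>0$ and $m_0$ such that, for every width $m\ge m_0$, we have $\operatorname{Lip}(f_{\rm nn})\ge\frac12\operatorname{Lip}(\hat f)$ with probability at least $1-\delta$.*

### 4.2 Generalization error and sensitivity at test points

The term $L$ comes from the cusps at the training points. The term $\sqrt{dV}$ is also visible at fresh inputs. Define
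$$\omega_r(x)=\sup_{\angle(x,x')\le r}|\hat f(x')-\hat f(x)|.$$

**Theorem 4.** *Under Assumptions 1–4, for $2\le L\le d^\Gamma$, with high probability,*
$$V\lesssim\|\hat f-\bar y\|_2^2\lesssim V+\frac{\log(en)}n,\qquad \|\omega_r\|_2\asymp r\sqrt{dV}\quad\text{for all }0<r\le c .$$

**Remark:** At fixed depth and $n=d^{k+1/2}$ with $k\ge1$, the excess risk has order $d^{-1/2}$, so overfitting is benign. Nevertheless, $\|\omega_r\|_2\asymp1$ at $r=d^{-1/4}$.

## 5 Conclusion and limitations

Under lazy training, width alone does not give ReLU networks the Lipschitz constant that the law of robustness permits. For random labels, the constant is the sum of a term that grows with depth and a term tied to the excess risk, and we have determined both.

Our upper bounds concern the infinite-width predictor with uniform inputs, polynomial sample size and random labels. At finite width we prove only lower bounds, and we do not quantify $m_0$. Theorem 3 holds with constant probability, and the powers of $L$ in Theorem 2 are not optimized. The results do not address feature learning.

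# Appendix

Appendix A collects standard tools. Appendix B proves the lemmas of Section 3.3, and Appendix C proves the results of Section 4. When proving a high-probability statement, we may assume that $\min(n,d)$ exceeds any given constant.

## A Standard tools

**(F1) Harmonics** (see Dai & Xu, 2013). Let $\psi_k(x)\in\mathbb R^{N_k}$ list an orthonormal basis of the harmonics of degree $k$. Then
$$\langle\psi_k(x),\psi_k(z)\rangle=N_kP_k(\langle x,z\rangle),\qquad |P_k|\le1,\qquad \int P_k(\langle x,\cdot\rangle)^2=\frac1{N_k}.$$
For $k\ge1$ and Lipschitz $f$,
$$N_k=\frac{(2k+d-2)(k+d-3)!}{k!\,(d-2)!}\ge d,\qquad \|\nabla f\|_2^2=\sum_kk(k+d-2)\|\Pi_kf\|_2^2 .$$
The recurrence $(2k+d-2)sP_k=kP_{k-1}+(k+d-2)P_{k+1}$ has two consequences by induction. First, $|P_k(s)|\le C_k(|s|+d^{-1/2})^k$. Second, $s^j$ is a convex combination of the $P_k$ with $k\le j$ and $k\equiv j\pmod 2$, in which $P_j$ has weight at least $2^{-j}$. In particular, $\mu_k\ge2^{-k}b_k/N_k$.

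**(F2) Polynomials.** On a great circle, a polynomial $g$ of degree at most $J$ is a trigonometric polynomial of degree at most $J$. By Bernstein's inequality, its first and second derivatives there are bounded by $J\|g\|_\infty$ and $J^2\|g\|_\infty$. Hence $\|g\|_\infty\le2\max_{\mathcal N}|g|$ for any $1/(2J)$-net $\mathcal N$ of $\mathbb S$. We fix such a net with $|\mathcal N|\le e^{C_Jd}$.

**(F3) Inner products.** Let $s=\langle x,z\rangle$ with $z$ uniform. Then $\mathbb Es^{2j}\le(2j-1)!!/d^j$, so $\mathbb Ee^{ds^2/4}\le\sqrt2$.

**(F4) Small balls.** Suppose that a matrix $A$, depending only on the inputs, has at least $r$ singular values that are at least $t$. Under Assumption 1,
$$\|Ay\|\ge\sigma t\sqrt r/2$$
with conditional probability at least $1-2e^{-cr}$.

To see this, we use Corollary 2.4 of Rudelson & Vershynin (2013). If $\xi$ has independent centered coordinates of variance one and sub-Gaussian norm at most $M$, then for any matrix $B$ and vector $v$,
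$$\mathbb P\big(\|B\xi-v\|<\tfrac12\|B\|_F\big)\le2\exp\big(-c\|B\|_F^2/(M^4\|B\|^2)\big).$$
We have $\|Ay\|\ge t\|Ey\|$, where $E$ projects onto the top $\lceil r\rceil$ right singular vectors of $A$. Apply the corollary to the standardized noise, with $B=E\operatorname{diag}(\operatorname{Var}(y_i\mid x_i)^{1/2})$.

**(F5) Counting eigenvalues.** Suppose that a positive semidefinite operator has trace $t$, rank at most $r$, and squared Frobenius norm at most $At^2/r$. Then at least $r/(4A)$ of its eigenvalues are at least $t/(2r)$. Indeed, these eigenvalues sum to at least $t/2$, and Cauchy–Schwarz applies.

**(F6) Sample covariances.** Tikhomirov (2018) proves the following. Let $z\in\mathbb R^N$ be centered and isotropic, with $\mathbb E\langle z,v\rangle^6\le B$ for all unit $v$. For $n\ge2N$ independent copies, with probability at least $1-1/N$,
$$\Big\|\frac1n\sum_iz_iz_i^\top-I\Big\|\le C_B\Big[\frac{\max_i\|z_i\|^2}n+\Big(\frac Nn\Big)^{2/3}\log^4\frac nN+\Big(\frac Nn\Big)^{1/2}\Big].$$
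We apply this to a concatenation of vectors $\psi_k(x)$ with $k\le J$, multiplied by an independent sign. The moment condition follows from $\|g\|_6\le5^{k/2}\|g\|_2$ for harmonics of degree $k$ (Beckner, 1992). Since $\|z\|^2=N$, the right-hand side is at most $C_J\sqrt{N/n}$.

Let $U_k$ be the matrix with rows $\psi_k(x_i)/\sqrt{N_k}$. Adding independent rows if $n<2N_k$, we get, with high probability,
$$\|U_k\|^2\lesssim1+n/d^k\qquad(1\le k\le J). \tag{5}$$

## B Proofs of the lemmas in Section 3.3

### B.1 Proof of Lemma 1

Let $\chi(\theta)=\arccos\kappa(\cos\theta)$ and $\theta_l=\arccos\rho_l(s)$. Then
$$\theta_{l+1}=\chi(\theta_l),\qquad q_l:=\rho_l'(s)=\prod_{j<l}(1-\theta_j/\pi).$$
From $\kappa(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$, we get $0<\chi(\theta)<\theta$ on $(0,\pi]$ and $\chi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Thus, on $(0,\pi/2]$,
$$\frac1{\chi(\theta)}-\frac1\theta\asymp1,\qquad 1-\frac\theta\pi=\Big(\frac{\chi(\theta)}\theta\Big)^3e^{O(\theta^2)} .$$
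Summing the first relation and multiplying the second along the orbit gives, for $s\in[0,1/2]$,
$$\theta_l\asymp(l+1)^{-1},\qquad q_l\asymp(l+1)^{-3}.$$

(a) At $s=0$, we have $b_0=\sum_{l=0}^L\rho_lq_L/q_l$, and each term lies in $[0,1]$. For $l\ge L/2$, we have $\rho_l\ge1/\pi$ and $q_L/q_l\gtrsim1$. For $l\le L/2$, the product $q_L/q_l$ has at least $L/2$ factors, each at most $1-c/L$, so it is at most $1-c'$. Both claims follow.

(b) Differentiating (1) gives
$$\Theta_L'(s)=(L+1)q_L+\sum_{l=0}^L\rho_l\frac{q_L}{q_l}\sum_{j=l}^{L-1}\frac{q_j}{(\pi-\theta_j)\sin\theta_j}.$$
For $s\in[0,1/2]$, the innermost summand has order $(j+1)^{-2}$. Hence $\Theta_L'(1/2)\lesssim1+\sum_{l\le L}(l+1)^2/L^3\lesssim1$.

(c) In the same formula, the terms with $L/4\le l\le L/2\le j$ show that $\Theta_L'(0)\gtrsim1$ for large $L$. The term $(L+1)q_L$ gives this for the remaining $L\ge0$.

Write $\succeq$ for comparison of Taylor coefficients. For $L\ge2$, dropping the terms $l=0,1$ from (1) gives
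$$\Theta_L\succeq\Theta_{L-2}\circ\rho_2\succeq\Theta_{L-2}'(0)\,\rho_2\succeq c\,\kappa(s)^2 .$$
The series $\kappa$ has positive coefficients exactly in degrees $\{0\}\cup\mathcal S_1$, so all coefficients of its square are positive. For $L=1$, the claims follow from $\Theta_1=\kappa+s\kappa'$.

Finally, the term $l=0$ of (1) is $s\kappa'(s)\prod_{j=1}^{L-1}\kappa'(\rho_j(s))$. By the arcsine series, $s\kappa'(s)$ has coefficients $\gtrsim j^{-3/2}$ in degrees $j\in\mathcal S_1$. For $L\ge2$, the product has constant coefficient $q_L(0)/q_1(0)\gtrsim L^{-3}$. Differentiating its first factor shows that its linear coefficient is also $\gtrsim L^{-3}$. Thus $b_j\gtrsim L^{-3}j^{-3/2}$ in both parities.

(d) The number $\chi(\angle(x,x'))$ is the angle between the functions $w\mapsto\phi(\langle w,x\rangle)$ and $w\mapsto\phi(\langle w,x'\rangle)$ in Gaussian $L^2$. The triangle inequality for angles gives
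$$|\chi(\theta)-\chi(\theta')|\le\chi(|\theta-\theta'|)\le|\theta-\theta'|.$$
Each summand $\cos\theta_l\prod_{j=l}^{L-1}(1-\theta_j/\pi)$ of (1) is therefore $(1+L/\pi)$-Lipschitz in $\theta_0$. Since $\chi'(0)=1$, its right derivative at $0$ is $-(L-l)/\pi$. Summing over $l$ proves (d). ∎

### B.2 Proof of Lemma 2

Since $\operatorname{tr}K=n(L+1)$, at least $n/2$ eigenvalues of $Q$ are at least $1/(2L+2)$. By (F4), $\|\alpha\|\gtrsim\sqrt n/L$ with the stated probability. Thus $|\alpha_i|\gtrsim1/L$ for some $i$.

Almost surely $x_j\ne\pm x_i$ for $j\ne i$, so the other terms of $\hat f$ are smooth at $x_i$. By Lemma 1(d), along a unit-speed geodesic through $x_i$ the function $\hat f$ equals
$$\hat f(x_i)+At-\alpha_i\frac{L(L+1)}{2\pi}|t|+o(|t|)$$
for some $A$. One of its one-sided slopes has modulus at least $|\alpha_i|L(L+1)/(2\pi)\gtrsim L$. ∎

### B.3 Proof of Lemma 3

Write $U=U_k$, $N=N_k$, $\mu=\mu_k$, $r=\min(n,N)$ and $\Lambda=L+1+n\mu$. By (F1),
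$$\|\Pi_k\hat f\|_2=\mu\sqrt N\,\|U^\top Qy\| .$$
With $s_{ij}=\langle x_i,x_j\rangle$, consider
$$T_1=\|U^\top U\|_F^2=n+\sum_{i\ne j}P_k(s_{ij})^2,$$
$$T_2=\operatorname{tr}(U^\top KU)=n(L+1)+\sum_{i\ne j}\Theta(s_{ij})P_k(s_{ij}).$$
The summands have means $1/N$ and $\mu$, respectively. By rotation invariance, the $s_{ij}$ with $i<j$ are pairwise independent. Hence $\operatorname{Var}T_1\le2n^2/N$ and $\operatorname{Var}T_2\le2n^2(L+1)^2/N$. By Chebyshev's inequality, with probability at least $1-4/d$,
$$T_1\le3n^2/r,\qquad T_2\le2n\Lambda .$$

Since $\operatorname{tr}U^\top U=n$, (F5) gives a subspace of dimension at least $r/12$ whose unit vectors satisfy $\|Uv\|^2\ge n/(2r)$. The compression of $U^\top KU$ to this subspace has trace at most $2n\Lambda$. On a further subspace of dimension at least $r/24$, unit vectors therefore also satisfy $v^\top U^\top KUv\le48n\Lambda/r$.

For such $v$, put $u=Uv$. By Cauchy–Schwarz,
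$$\|u\|^4\le(u^\top Ku)(u^\top Qu)\le(u^\top Ku)\,\|u\|\,\|Qu\|,$$
so $\|QUv\|\gtrsim\sqrt{n/r}/\Lambda$. Thus $U^\top Q$ has at least $r/24$ singular values of at least this size. By (F4), $\|U^\top Qy\|\gtrsim\sqrt n/\Lambda$ with conditional probability at least $1-2e^{-c\min(n,d)}$. ∎

### B.4 Proof of Lemma 4

Put
$$\tau^2=12\log(en)/d,\qquad \beta=R(1),\qquad u_k(x)=\big(P_k(\langle x,x_i\rangle)\big)_{i\le n}.$$
We may assume that $\tau\le d^{-1/4}$, so that $n\tau^{J/2}\le1/d$.

By Lemma 1 and (F1), we have $a_0\gtrsim L$, $a_k\asymp1$ for active $k\le J$, and $a_k=0$ for inactive $k\ge1$. Moreover, $\beta\ge\max\{cL-C,\,b_{J+2}\}$, so $\beta\asymp L$.

For a large constant $C_0$, divide the active degrees $k\le J$ into
$$\mathcal L=\{k:C_0Ld^k\le n\},\qquad\mathcal U=\{k:C_0Ld^k>n\}.$$
Then $V_k\asymp d^k/n$ on $\mathcal L$, and $V_k\asymp n/(L^2d^k)$ on $\mathcal U$.

**Step 1: the inputs.** By (F3), with high probability,
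$$\max_{i\ne j}|s_{ij}|\le\tau. \tag{6}$$

Fix $x\in\mathcal N$ and $2\le k\le J$, and put $s_i=\langle x,x_i\rangle$. Split $u_k(x)=u_k^{\rm s}(x)+u_k^{\rm l}(x)$ into the coordinates with $|s_i|\le\tau$ and those with $|s_i|>\tau$.

The squared entries of $u_k^{\rm s}(x)$ are independent, are at most $C\tau^{2k}$, and have mean at most $1/N_k$. The entries of $u_k^{\rm l}(x)$ have modulus at most $Cs_i^2\mathbf 1\{|s_i|>\tau\}$. By (F3),
$$\mathbb E\exp\big(ds_i^2\mathbf 1\{|s_i|>\tau\}/8\big)\le1+\sqrt2e^{-d\tau^2/8}\le1+1/n .$$
Apply Bernstein's tail inequality to the first vector and the exponential Markov inequality to the second, each with failure probability $e^{-d}/|\mathcal N|$. With high probability, for all such $x$ and $k$,
$$\|u_k^{\rm s}(x)\|^2\lesssim n/d^k+d\tau^{2k},\qquad\|u_k^{\rm l}(x)\|_1\lesssim1. \tag{7}$$

**Step 2: the inverse kernel matrix.** Let $\Psi$ have rows $(\psi_k(x_i))_{k\in\{0\}\cup\mathcal L}$. Let $D$ be diagonal, with entries $a_k/N_k$ in the block of degree $k$. Then
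$$K=\Psi D\Psi^\top+M,\qquad M=\sum_{k\in\mathcal U}a_kU_kU_k^\top+(R(s_{ij}))_{ij}.$$
By (6), the last matrix is within $\beta n\tau^J\le\beta/2$ of $\beta I$ in operator norm. Together with (5), this gives $cLI\preceq M\preceq CLI$, and hence $\|Q\|\lesssim1/L$.

For $C_0$ large, (F6) gives $\Psi^\top\Psi\succeq nI/2$ with high probability. This is trivial if $\mathcal L$ is empty. Thus $G:=\Psi^\top M^{-1}\Psi\succeq c(n/L)I$.

The identity $KM^{-1}\Psi=\Psi D(D^{-1}+G)$ yields
$$Q\Psi D=M^{-1}\Psi(D^{-1}+G)^{-1},\qquad\|Q\Psi D\|^2\le\|M^{-1}\|\,\|G^{-1}\|\lesssim1/n. \tag{8}$$
For $k\in\{0\}\cup\mathcal L$, the vector $a_ku_k(x)$ equals $\Psi D$ applied to a vector of norm $\sqrt{N_k}$. Therefore, for all $x\in\mathbb S$,
$$\|a_kQu_k(x)\|\lesssim\sqrt{d^k/n}\qquad(k\in\{0\}\cup\mathcal L). \tag{9}$$
The case $k=0$ gives $\|Q\mathbf 1\|_1\lesssim1/L$.

Now condition on the inputs and write $y=\bar y\mathbf 1+\varepsilon$. The vector $\bar yQ\mathbf 1$ contributes $O(1/L)$ to both $\|\alpha\|_\infty$ and $\|p\|_\infty$. For (a) and (b), we may therefore take $\alpha=Q\varepsilon$. We will repeatedly use Hoeffding's inequality,
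$$\mathbb P(|\langle\varepsilon,w\rangle|>t\|w\|)\le2e^{-t^2/2}.$$

**Step 3: proof of (a).** The second bound follows from $\|Q\|\lesssim1/L$ and a union bound over the coordinates.

For the first, let $e_i$ be the $i$-th coordinate vector. Row $i$ of $K\alpha=\varepsilon$ reads
$$\Big(\beta+\sum_{k\in\mathcal U}a_k\Big)\alpha_i=\varepsilon_i-\langle\varepsilon,w_i\rangle,$$
where
$$w_i=Q\Big[\sum_{k\in\{0\}\cup\mathcal L}a_ku_k(x_i)+\sum_{k\in\mathcal U}a_k(u_k(x_i)-e_i)+\sum_{j\ne i}R(s_{ij})e_j\Big].$$
By (6), (9) and (F1),
$$\|w_i\|\lesssim n^{-1/2}+\sqrt V+\sum_{k\in\mathcal U}\frac{\sqrt n\,\tau^k}L+\sqrt n\,\tau^J\lesssim n^{-1/2}+\sqrt V\log^{J/2}(en).$$
Hoeffding's inequality with $t=C\sqrt{\log(en)}$ gives, with high probability,
$$L\|\alpha\|_\infty\lesssim1+d^{1/8}\sqrt V.$$
If $L\le d^{1/4}$, then $Ld^{1/8}\sqrt V\le\sqrt{dV}$. Otherwise, $d^{1/8}\sqrt V\le1$ by (3). This proves (a).

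**Step 4: proof of (b).** By (F2), it suffices to bound $\langle\alpha,u_k(x)\rangle$ for $x\in\mathcal N$ and active $k\le J$. We use Hoeffding's inequality with $t=C\sqrt d$ and a union bound over the net.

For $k\in\mathcal L$, (9) gives the bound $C\sqrt{d\cdot d^k/n}\lesssim\sqrt{dV}$.

For $k=1\in\mathcal U$, (5) gives $\|Qu_1(x)\|\lesssim\sqrt{1+n/d}/L$. Using also $\|\varepsilon\|\le2\sqrt n$, we obtain the bound
$$C\sqrt{\min(n,d)}\,\sqrt{1+n/d}\,/L\lesssim\sqrt n/L\lesssim\sqrt{dV}.$$

For $k\in\mathcal U$ with $k\ge2$, (7) gives
$$|\langle\alpha,u_k(x)\rangle|\le|\langle\varepsilon,Qu_k^{\rm s}(x)\rangle|+\|\alpha\|_\infty\|u_k^{\rm l}(x)\|_1\lesssim\sqrt{dV}+d\tau^k/L+\|\alpha\|_\infty .$$
If $L\ge2$, the last two terms are $\lesssim\log(en)/L\lesssim\sqrt{dV}$, by (a) and (3).

If $L=1$, then $\|\alpha\|_\infty\lesssim1+\sqrt{dV}$ by (a), and $d\tau^k\lesssim1$ for $k\ge3$. The remaining case $k=2\in\mathcal U$ forces $n\lesssim d^2$. Then (3) applies again and gives $d\tau^2\lesssim\sqrt{dV}$. This proves (b).

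**Step 5: proof of (c).** By (6), the Gram matrix of the unit tensors $x_i^{\otimes J/2}$ has norm at most $1+n\tau^{J/2}\le2$. Hence
$$\sum_i\langle x,x_i\rangle^J\le2\qquad\text{for all }x\in\mathbb S.$$

Along a unit-speed geodesic, the derivative of $R(\langle x,x_i\rangle)$ has modulus at most $R'(|s|)\sqrt{1-s^2}$ almost everywhere, where $s=\langle x,x_i\rangle$. For $|s|\le1/2$, this is at most $(2s)^JR'(1/2)\lesssim s^J$, by Lemma 1(b). For $|s|>1/2$, it is at most $3L^2\le3L^2(2s)^J$, by Lemma 1(d). Summing over $i$ proves both claims.

**Step 6: proof of (d).** By (8),
$$\Psi^\top Q\Psi D=I-D^{-1}(D^{-1}+G)^{-1}.$$
The diagonal entry of degree zero gives $|a_0\mathbf 1^\top Q\mathbf 1-1|\le\|G^{-1}\|/a_0\lesssim1/n$. By (9) and Hoeffding's inequality, with high probability,
$$a_0\mathbf 1^\top Qy=\bar y+O\big(\sqrt{\log(en)/n}\big).$$
Finally, $\int\hat f=(a_0+\mathbb ER(s))\mathbf 1^\top Qy$, with $s$ as in (F3). The correction is negligible because $|\mathbb ER(s)|\le\beta\,\mathbb Es^J\lesssim a_0/n$. ∎

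## C Proofs for Section 4

### C.1 Proof of Theorem 2

Let $\nu_k$ be the eigenvalues of the kernel $1-\sqrt{1-s}$. Its Taylor coefficients are nonnegative and $\lesssim j^{-3/2}$. Lemma 1(c) and (F1) therefore give $\mu_k\ge\eta L\nu_k$ with $\eta=cL^{-4}$.

The linear term $s/2$ gives $\nu_1\ge1/(2d)$. Rodrigues' formula and $k$ integrations by parts reduce $\nu_k$ to a beta integral. For $k\ge1$, they show that $\nu_k$ equals $\Gamma(k-\frac12)/\Gamma(k+d-\frac12)$ times a factor independent of $k$, where $\Gamma(\cdot)$ is Euler's function. Thus
$$\frac{\nu_{k+1}}{\nu_k}=\frac{k-1/2}{k+d-1/2}\ge\frac k{2(k+d)} .$$
Combining this with the formula for $N_k$ gives
$$N_k\nu_k=N_1\nu_1\,\frac{2k+d-2}d\prod_{j=1}^{k-1}\Big(1-\frac{3/2}{j+1}\Big)\Big(1-\frac{3/2}{j+d-1/2}\Big)\gtrsim k^{-3/2}\sqrt{\frac d{k+d}} .$$
Therefore
$$A_k:=k(k+d-2)N_k\nu_k\gtrsim\sqrt{d(k+d)/k}.$$

Put $t_k=n\eta\nu_k$, a sequence decreasing to zero. For any deterministic $k\ge1$, Lemma 3 and (F1) give, with high probability,
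$$\operatorname{Lip}(\hat f)^2\gtrsim\eta A_k\frac{t_k}{(1+t_k)^2}\gtrsim\eta A_k\min(t_k,1/t_k).$$

If $t_1<1$, the choice $k=1$ gives $\operatorname{Lip}(\hat f)^2\gtrsim\eta^2n$. Otherwise, take $j$ with $t_j\ge1>t_{j+1}$. Then
$$\max(1/t_j,\,t_{j+1})\ge\sqrt{t_{j+1}/t_j}\ge\sqrt{\frac j{2(j+d)}} ,$$
so one of the choices $k=j$ and $k=j+1$ gives $\operatorname{Lip}(\hat f)^2\gtrsim\eta\sqrt d$.

Together with Lemma 2, this proves the first inequality. Minimizing over $L$ gives the second. ∎

### C.2 Proof of Theorem 3

In this proof, $L^2$ and $\langle\cdot,\cdot\rangle$ for functions refer to the input law. By Lemma 2, we may assume that $dV\ge C_1L^2$ for a large constant $C_1$. Since $V\le\min\{1,n/(L^2d)\}$, this gives $\min(n/L,d)\ge C_1$. Isoperimetry gives $\operatorname{Var}_x\hat f(x)\le4c_0\operatorname{Lip}(\hat f)^2/d$. It therefore suffices to show that $\operatorname{Var}_x\hat f(x)\gtrsim V$ with probability at least $c$.

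**Eigenfunctions.** Let $k\le\Gamma+1$ attain $V$. The integral operator of $\langle x,x'\rangle^k$ has trace $1$ and rank at most $d^k$. Its squared Frobenius norm is $\mathbb E\langle x,x'\rangle^{2k}\lesssim d^{-k}$, by isoperimetry and centering. By (F5) and Lemma 1(c), the operator of $\Theta$ has $N\asymp d^k$ orthonormal eigenfunctions $g_i$, with eigenvalues $\xi_i\ge\mu$ for some $\mu\asymp d^{-k}$.

Take their versions in the reproducing kernel Hilbert space $\mathcal H$ of $\Theta$. They satisfy $\xi_i\langle g,g_i\rangle_{\mathcal H}=\langle g,g_i\rangle$ for all $g\in\mathcal H$. Bessel's inequality then gives $\sum_i\xi_ig_i(x)^2\le L+1$.

**A trace bound.** Put
$$v_i=(g_i(x_j))_{j\le n},\qquad S=\sum_i\|v_i\|^2,\qquad Z=\sum_iv_i^\top Kv_i/\xi_i.$$
Since $\mathbb Ev_i^\top Kv_i=n(L+1)+n(n-1)\xi_i$, we have
$$\mathbb ES=nN,\qquad\operatorname{Var}S\le nN(L+1)/\mu,\qquad\mathbb EZ\le nN(L+1+n\mu)/\mu .$$
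For $C_1$ large, Chebyshev's and Markov's inequalities give $nN/2\le S\le2nN$ and $Z\le4\mathbb EZ$, with probability at least $1/2$. Fix inputs in this event.

Let $A:\mathbb R^n\to L^2$ map labels to their interpolant. Two applications of Cauchy–Schwarz give
$$\sum_i\langle Av_i,g_i\rangle=\sum_i\xi_i\,v_i^\top Qv_i\ge\frac{S^2}Z\gtrsim H:=\frac{nN\mu}{L+n\mu}\gtrsim C_1 .$$

**Removing the mean.** Let $Bv=Av-\langle Av,1\rangle$. Replacing $A$ by $B$ changes the last sum by the mean of the interpolant of $u=\sum_i\langle1,g_i\rangle g_i$.

The function $u$ is an orthogonal projection of $1$ in $\mathcal H$, and its interpolant is an orthogonal projection of $u$. Since $\Theta-b_0$ is a positive semidefinite kernel, $\|1\|_{\mathcal H}^2\le1/b_0$. The change is therefore at most $\sqrt{(L+1)/b_0}\lesssim1$, by Lemma 1(a). For $C_1$ large, we conclude that
$$H\lesssim\sum_i\langle Bv_i,g_i\rangle\le\sqrt S\,\|B\|_F,\qquad\text{so}\qquad\|B\|_F^2\gtrsim\frac{H^2}{nN}\asymp V .$$

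**The labels.** Conditionally on the inputs, the labels are independent and bounded, with variances at least $\sigma^2$. Put $W=\|B\,\mathbb Ey\|^2+\|B\|_F^2$. Expanding the moments gives $\mathbb E\|By\|^2\gtrsim W$ and $\mathbb E\|By\|^4\lesssim W^2$. By the Paley–Zygmund inequality, $\operatorname{Var}_x\hat f(x)=\|By\|^2\gtrsim V$ with probability at least $c$. ∎

### C.3 Proof of Corollary 1

There is nothing to prove when $\operatorname{Lip}(\hat f)=0$. Otherwise, choose distinct $x,x'$ from a countable dense set, depending only on the data, such that
$$|\hat f(x)-\hat f(x')|\ge\tfrac34\operatorname{Lip}(\hat f)\,\angle(x,x')>0.$$
There is a deterministic $\epsilon>0$ such that, outside an event of probability $\delta/3$, this difference is at least $6\epsilon$ and $\lambda_{\min}(K)\ge\epsilon$. Apply (2) at both points, each with failure probability $\delta/3$. Then $|f_{\rm nn}(x)-f_{\rm nn}(x')|\ge\frac23|\hat f(x)-\hat f(x')|$, which proves the claim. ∎

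### C.4 Proof of Theorem 4

Put $\Lambda=\sqrt{dV}$. By (3), $\Lambda\gtrsim\min(\sqrt n,d^{1/4})/L$. Lemma 4 therefore gives $\|p\|_\infty\lesssim\Lambda$ and $\|\alpha\|_\infty=o(\Lambda)$, where $o(\cdot)$ refers to $\min(n,d)\to\infty$.

Let $\mathcal T=\{x:\max_i|\langle x,x_i\rangle|\le1/4\}$. By (F3), its complement has measure at most $\sqrt2ne^{-d/64}$. Since $L\le d^\Gamma$, the ratio $\operatorname{Lip}(\hat f)/\Lambda$ is at most polynomial in $d$. The complement thus contributes $o(\Lambda)$ to $\|\nabla\hat f\|_2$ and $o(r\Lambda)$ to $\|\omega_r\|_2$.

**Upper bounds.** Within distance $1/4$ of $\mathcal T$, Lemma 4(c) gives $|\nabla h|=o(\Lambda)$, and (F2) gives $|\nabla p|\lesssim\Lambda$. Hence $\|\nabla\hat f\|_2\lesssim\Lambda$, and $\|\omega_r\|_2\lesssim r\Lambda$ for $r\le1/4$. By (F1) and Lemma 4(d),
$$\|\hat f-\bar y\|_2^2\le\frac{\|\nabla\hat f\|_2^2}{d-1}+\Big(\int\hat f-\bar y\Big)^2\lesssim V+\frac{\log(en)}n .$$

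**Lower bounds.** The bound $\|\hat f-\bar y\|_2^2\gtrsim V$ follows from (4). The gradient bound in (4), together with the estimates above, gives $\|\mathbf 1_{\mathcal T}\nabla p\|_2\gtrsim\Lambda$.

From $x\in\mathcal T$, move a distance $r\le1/4$ along the geodesic in the direction of $\nabla p(x)$. By (F2) and the bound on $\nabla h$,
$$\omega_r(x)\ge r|\nabla p(x)|-Cr^2\Lambda-o(r\Lambda).$$
Taking $L^2$ norms over $\mathcal T$ gives $\|\omega_r\|_2\gtrsim r\Lambda$ for all $r\le c$. ∎
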